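\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Gc}{\Gamma_{\mathrm{coh}}}
\newcommand{\val}{\operatorname{val}}

\title{Multistage LP Scheduling in a Quantum Switch:\\
Beyond the Coherence Factor for Large, Long-Lived Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quantum switch in which node $v$ has $B_v$ memory cells, decoherence probability $\mu_v$, and an entanglement generation probability $\lambda_v$ bounded away from one. Let $\kappa$ be the largest of the numbers $1/B_v$ and $\sqrt{\mu_v/\lambda_v}$. Srikant's guarantee for LP-based scheduling gives up a fraction $\Omega(\kappa)$ of the capacity region. We reduce the order of this loss. Let $N$ bound all $B_v$ and $1/\lambda_v$, and suppose that $\kappa$ is below a fixed inverse polylogarithm of $N$. On every graph, our algorithm loses a fraction $O(\kappa^{7/4}\log^4N)$. The loss is $O(\kappa^2\log^4N)$ if, in addition, $\mu_vB_v\le\kappa\lambda_v$ at every node. The time per slot and the mean backlog are polynomial in the size of the graph, although the time has a prefactor exponential in a power of $N$. The algorithm solves a multistage LP on the fly, absorbs decoherence noise into a virtual arrival process, and rounds the solution into matchings with small discrepancy. In the second regime the exponent $2$ is optimal for algorithms with polynomial time and polynomial backlog, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
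\end{abstract}

\section{Introduction}

A quantum switch serves a pair of users by consuming one stored entanglement from each of them. Entanglements are generated at random, occupy scarce memory, and decohere while they wait. Each scheduling decision therefore changes the service opportunities of later slots. This effect is absent from the classical theory of MaxWeight scheduling \cite{TE}.

Bhambay, Vasantam and Walton \cite{BVW} characterized the capacity region of such a switch. Their throughput-optimal policy solves a Markov decision process with exponentially many states. Srikant \cite{Srikant} replaced this process by a static linear program (LP). His main theorem shows that the resulting polynomial-time policy stabilizes a fraction
\[
\Gc=\min_{uv\in E}(C_u+C_v-1)^+
\]
of the capacity region, where $C_v$ is the probability that a single-node reference queue is nonempty. With $\kappa$ as in the abstract, $1-\Gc=\Omega(\kappa)$. A better comparison with the static LP cannot change this order, because that LP can itself overestimate capacity by $\Omega(\kappa)$ (Proposition~\ref{prop:static}).

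Related questions arise for continuous-time matching with abandonment, where the goal is to maximize a reward. Arnosti, Niazadeh, Nuti and Simon \cite{ANNS} obtain half of the omniscient optimum on every graph. He, Wei and Xu \cite{HWX} scale the arrival rates of a fixed instance by $s$, which corresponds to $\kappa^{-2}$. They obtain a loss $O(s^{-1/2})$, and a loss $O(s^{-1})$ under a general position condition on the static LP, with instance-dependent constants. AmaniHamedani, Aouad and Saberi \cite{AAS} give approximation schemes for a constant number of queues and for low-dimensional Euclidean networks. Yan and Varma \cite{YV} rule out an approximation scheme on general graphs unless $\mathrm P=\mathrm{NP}$. To our knowledge, no earlier polynomial-time policy with polynomial backlog is known to lose $o(\kappa)$ uniformly over graphs.

We work in the model of \cite{Srikant}, with generation probabilities bounded away from one. Our results are the following.
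\begin{itemize}
\item When $\kappa$ is below an inverse polylogarithm of $N$, we stabilize a fraction $1-O(\kappa^{7/4}\log^4N)$ of the capacity region. If also $\mu_vB_v\le\kappa\lambda_v$ for all $v$, the fraction is $1-O(\kappa^2\log^4N)$ (Theorem~\ref{thm:main}). The graph is arbitrary, the nodes may differ, and no general position condition is needed.
\item The frame length depends neither on the graph nor on the distance of the load from the boundary, and the mean backlog is polynomial.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial time per slot and polynomial backlog force a loss $\Omega(\kappa^2)$, already on switches with $\mu_vB_v\le\kappa\lambda_v$ (Theorem~\ref{thm:hard}).
\end{itemize}

The improvement is asymptotic in the quality of the memories. Our running time is $\exp(N^{O(1)})$ times a fixed polynomial in the size of the graph. This meets the complexity requirement stated in \cite{Srikant}, but the algorithm there has no such prefactor. We claim no numerical gain for the near-term parameters studied in that paper.

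Several of our tools come from other work. Recursive evaluation of a first-order method along the realized history is due to Cetin, Chen and Goldberg \cite{CCG} and to Zhang and Jaillet \cite{ZJ}; we apply it to the Frank--Wolfe method \cite{FW}. We merge matchings along alternating paths as in swap rounding \cite{CVZ}. The signs are chosen by a known bit-flipping rule for the carpool problem \cite{Ajtai}, which we believe goes back to Kalai \cite{Kalai}. Our virtual arrivals use reversibility in the spirit of Burke's theorem \cite{Burke}, and their analysis adapts the spectral-gap approach to Chernoff bounds \cite{Lezaud}. The hardness proof builds on the vertex-cover construction of \cite{YV}.

\section{System Model and Problem Formulation}

The switch is a simple graph $G=(V,E)$ without isolated nodes. Node $v$ holds $L_v(t)\le B_v$ entanglements at the start of slot $t$, and edge $e$ holds $R_e(t)$ requests. The scheduler selects a matching $M(t)$. An edge $e=uv$ of $M(t)$ is served, written $S_e(t)=1$, if $L_u(t)$, $L_v(t)$ and $R_e(t)$ are all positive. Let $Q_v(t)=L_v(t)-\sum_{e\ni v}S_e(t)$ be the stock left after service. Then
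\begin{align}
R_e(t+1)&=R_e(t)-S_e(t)+A_e(t),\nonumber\\
L_v(t)&=\min\Big\{B_v,\ Q_v(t-1)-\sum_{i\le Q_v(t-1)}X_{v,i}(t)+Y_v(t)\Big\}.\label{eq:dyn}
\end{align}
The variables $X_{v,i}(t)$ and $Y_v(t)$ are independent Bernoulli variables with means $\mu_v\in(0,1)$ and $\lambda_v\in(0,\bar\lambda]$, where $\bar\lambda<1$ is fixed. The requests $A_e(t)$ are independent of them and i.i.d.\ in time, with mean $\nu_e$ and variance $\sigma_e^2$. This is the model of \cite{Srikant}, with $X$ and $Y$ indexed by the slot in which they take effect.

We let the scheduler see $X(t)$ and $Y(t)$ at the start of slot $t$. If it sees only the buffer levels, it samples these variables from their conditional law given the observed transition. The joint law of all processes is then the same.

The quality of the hardware is described by
\[
\kappa=\max_v\max\Big\{\frac1{B_v},\sqrt{\frac{\mu_v}{\lambda_v}}\Big\},\qquad
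\zeta=\max_v\frac{\mu_vB_v}{\lambda_v},\qquad
\tau=\min\big\{\kappa^{3/4},\ \kappa+\sqrt{\kappa\zeta}\big\}.
\]
We also put
\[
b_v=\min\{B_v,\lceil1/\mu_v\rceil\},\qquad
N=\max_v\max\{b_v,\lceil1/\lambda_v\rceil\},\qquad \ell=\ln N .
\]
For a vector $z$ indexed by edges, $z_v$ denotes $\sum_{e\ni v}z_e$.

\subsection{Capacity Region and Efficient Scheduling}

A request-agnostic policy $\pi$ draws $M(t)$ from a distribution that depends only on $\mathbf L(t)$. Let $s^\pi$ be its vector of stationary service rates when requests are always present. The capacity region \cite{BVW,Srikant} is
\[
\mathcal C=\{\nu:\ \text{for some }\pi,\ \nu_e<s^\pi_e\text{ for all }e\}.
\]
By the occupation-measure LP for finite Markov decision processes \cite{Puterman}, its closure $\overline{\mathcal C}$ is convex and also contains the long-run rates of history-dependent policies.

For weights $w\ge0$, let $W^*=\max_\pi w\cdot s^\pi$, and let $W$ be the maximum weight of a matching. Both ends of an edge receive an entanglement in a given slot with probability at least $N^{-2}$. Scheduling a fixed matching therefore shows that
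\begin{equation}\label{eq:W}
N^{-2}W\le W^*\le W .
\end{equation}

We say that an algorithm \emph{achieves a fraction $\Gamma$ efficiently} on a class of switches if, for each fixed $\epsilon>0$, a polynomial in $|V|$ bounds both of the following:
\begin{enumerate}
\item its time per slot, including preprocessing;
\item the mean backlog $\frac1m\sum_{t<m}\sum_e\E R_e(t)$ for every $m$, whenever the system starts empty and the requests are Bernoulli with $(1+\epsilon)\nu/\Gamma\in\mathcal C$.
\end{enumerate}
The second requirement prevents an exponential computation from being spread over exponentially many slots.

\section{Proposed Algorithm and Its Achievable Throughput}

Throughout, $C$ denotes a constant that depends only on $\bar\lambda$ and may change from line to line. We choose a constant $c_0$ much larger than these, and then $c$ much larger than $c_0$. In this section we assume
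\begin{equation}\label{eq:hyp}
c\,\tau\ell^3\le1 .
\end{equation}
It follows that $\kappa\le\tau$ is small and that $N\ge b_v\ge1/\kappa$ is large. Set
\[
T_0=N^5,\quad T=N^9,\quad \theta=c_0\tau\ell^3,\quad \beta=c_0\kappa\ell,\quad H=\frac{\theta}{2\kappa}.
\]
Then $\theta,\beta\le1/4$ and $H\ge c_0\ell^3/2$. Time is divided into frames of $T$ slots. Within a frame we number the slots $0,\dots,T-1$ and use the weights $w=\mathbf R(0)$.

\paragraph{Pruning the graph.}
We first limit the cost of an empty buffer. Replace each edge by two opposite arcs, and scan the arcs in order of nonincreasing weight. Select $u\to v$ if $u$ has fewer than $J=N^5$ selected outgoing arcs and $v$ has no selected incoming arc. Let $\bar w_v$ be the largest weight of a selected arc incident to $v$, or $0$ if there is none. Let
\[
E'=\{uv\in E:\ w_{uv}\le\min(\bar w_u,\bar w_v)\},
\]
and let $\mathcal P$ be the matching polytope of $(V,E')$. The edge of every selected arc lies in $E'$. The selected arcs form a multigraph of maximum degree at most $J+1$, which greedy coloring splits into $2J+1$ matchings. Their total weight is thus at most $3JW$, and
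\begin{equation}\label{eq:wbar}
\bar w:=\sum_v\bar w_v\le6N^5W .
\end{equation}

\paragraph{Two linear programs.}
Let $x^*$ maximize $w\cdot x$ over $x\in\mathcal P$ with $x_v\le\lambda_v$ for all $v$. This is the static LP of \cite{Srikant} on $E'$.

The second LP reacts to the arrivals. A \emph{plan} specifies $z(t)\in\mathcal P$ and $q_v(t)\in[0,b_v]$, for $0\le t<T$, as functions of $Y(1),\dots,Y(t)$. Its value is $\val=\sum_t\E[w\cdot z(t)]$, and its \emph{violations} are
\[
g_v(t)=q_v(t)+z_v(t)-(1-\mu_v)q_v(t-1)-Y_v(t),\qquad 1\le t<T .
\]
The multistage LP maximizes the value subject to $g\le0$. It keeps the randomness of generation and replaces decoherence by its mean.

\begin{lemma}[Relaxation]\label{lem:relax}
Some plan has $g\le0$ and value at least $T(W^*-CN^{-4}W)$. Moreover, $w\cdot x^*\ge W^*-CN^{-4}W$.
\end{lemma}

\begin{proof}
Run a policy attaining $W^*$ in stationarity, and let $M^*(t)$ be the set of edges it serves. Put $\eta=2N^{-4}$.

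\textit{Step 1: Moving the service to $E'$.}
For each edge outside $E'$, name its ends $u,v$ so that $w_{uv}>\bar w_v$. When $u\to v$ was scanned, $v$ had no selected incoming arc, and yet $u\to v$ was rejected. So $u$ has $J$ selected outgoing arcs, and their smallest weight $\underline w_u$ is at least $w_{uv}$. The sum of $\underline w_u$ over all such nodes is at most $3W$.

Treat each $uv\in M^*(t)\setminus E'$ independently, as follows. If at least $1/\eta$ heads $v'$ of the selected arcs out of $u$ have $Y_{v'}(t)=1$, then $u$ \emph{picks} one of them uniformly and $uv$ is replaced by $uv'$. Otherwise $uv$ is deleted. The number of such heads has mean at least $2/\eta$, so by Chebyshev's inequality it is below $1/\eta$ with probability at most $2\eta$. These deletions cost at most $6\eta W$ in expectation.

Next, delete every edge for which an endpoint retained from $M^*(t)$ has been picked. A node can be picked only by the tail of its one incoming arc, so what remains is a matching $M'(t)\subseteq E'$. Given the whole trajectory, a node $v$ is picked with probability at most $\eta Y_v(t)$. Hence $\E\,w(M'(t))\ge W^*-8\eta W$.

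\textit{Step 2: Conditioning on the arrivals.}
Let $\mathcal Y_t$ be the $\sigma$-field of $Y(1),\dots,Y(t)$. Put $z(0)=0$ and
\[
z(t)=(1-\eta)\E[\mathbf 1_{M'(t)}\mid\mathcal Y_t]\quad(t\ge1),\qquad
q_v(t)=(1-\eta)\E[Q_v(t)\mid\mathcal Y_t]\quad(t\ge0).
\]
Taking conditional expectations in \eqref{eq:dyn} gives
\[
q_v(t)+z_v(t)\le(1-\mu_v)q_v(t-1)+(1-\eta)(1+\eta)Y_v(t),
\]
so $g\le0$. Clearly $q_v\le B_v$. Stationarity gives $q_v(0)\le\lambda_v/\mu_v$, and then $q_v(t)\le1/\mu_v$ by induction. Thus $(z,q)$ is a plan with the required value. Finally, $\E z_v(1)\le(1-\eta)(1+\eta)\lambda_v$, so $\E z(1)$ is feasible for the static LP.
\end{proof}

A plan ignores two kinds of noise: decoherence fluctuates around its mean, and the switch must serve whole matchings. The algorithm removes most of the first kind by running the plan on \emph{virtual} arrivals. These have exactly the law of $Y$, but their partial sums follow those of $Y$ minus the decoherence noise. The second kind is controlled by dependent rounding. A small safety stock covers what is left.

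Let $\sigma=2\ell$, and let $F(x)=1/(1+e^{-x/\sigma})$ be the logistic distribution function, with density $\phi$. For a node $v$ and an integer $n\ge0$, define
\[
F_{v,n}(x)=\E F\big(x+\mathrm{Binom}(n,\mu_v)\big),\qquad \Psi_{v,n}=F^{-1}\circ F_{v,n}.
\]
Let $\alpha_0=1-2\theta$, and let $\alpha_1,\dots,\alpha_{T_0}$ be proportional to $1,\frac12,\dots,\frac1{T_0}$ with sum $\theta$. Then $\theta/(6\ell k)\le\alpha_k\le1/k$ for $1\le k\le T_0$.

\paragraph{Proposed Scheduling Algorithm}
In slot $0$ of a frame, compute $E'$ and $x^*$, and draw the plan $(z,q)$ of Lemma~\ref{lem:solve} below. Draw independent numbers $\rho_v(0)$ from $F$. Put $n_v(t)=0$ for $t<T_0$, and schedule nothing in slots $t\le T_0$. In each slot $t\ge1$, do the following.
\begin{enumerate}
\item \textit{Virtual arrivals.} At each node $v$, let $y=\rho_v(t-1)+Y_v(t)$. Using a fresh coin, set $\tilde Y_v(t)=1$ with probability
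\[
\frac{\lambda_v\phi(y-1)}{\lambda_v\phi(y-1)+(1-\lambda_v)\phi(y)},
\]
and $\tilde Y_v(t)=0$ otherwise. Then set
\[
D_v(t)=\sum_{i\le n_v(t-1)}X_{v,i}(t),\qquad
\rho_v(t)=\Psi_{v,n_v(t-1)}\big(y-\tilde Y_v(t)-D_v(t)\big).
\]
\item \textit{Smoothing.} Evaluate the plan on $\tilde Y(1),\dots,\tilde Y(t)$. If $t\ge T_0$, set
\[
\hat z(t)=\sum_{k=0}^{T_0}\alpha_kz(t-k)+\theta(1-\beta)x^*,\qquad
n_v(t)=\Big\lceil H+\sum_{k=0}^{T_0}\alpha_kq_v(t-k)\Big\rceil .
\]
\item \textit{Rounding.} If $t>T_0$, round $\hat z(t)$ to a matching $M(t)$ by Lemma~\ref{lem:round} below, and schedule it.
\end{enumerate}

The coefficients in $\hat z(t)$ sum to $1-\theta\beta$, so $\hat z(t)\in\mathcal P$. The product $\theta\beta$ is the main term in the loss. The integer $n_v(t)$ is a target stock. Since $\theta b_v\ge2H$, we have
\begin{equation}\label{eq:n}
n_v(t)\le b_v-1,\qquad \mu_vn_v(t)\le1 .
\end{equation}

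\subsection{Solving the LP and Rounding the Solution Into Matchings}

The static LP can be solved, and a point of $\mathcal P$ decomposed into matchings, in polynomial time \cite[Section 3.1]{Srikant}. The multistage LP has exponentially many variables, but we need its solution along only one history.

\begin{lemma}[Evaluation on the Fly]\label{lem:solve}
There is a random plan that can be evaluated at any history in time $\exp(N^{O(1)})\,\mathrm{poly}(|V|)$ and satisfies
\[
\E\val\ge T(W^*-CN^{-4}W),\qquad
\sum_v\bar w_v\,\PP\Big(\sum_tg_v(t)^+>1\Big)\le2N^{-4}W .
\]
\end{lemma}

\begin{proof}
Over all plans $x=(z,q)$, consider the concave function
\[
\Phi(x)=\val(x)-N^{22}\sum_v\bar w_v\sum_{t\ge1}\E\big(g_v(t)^+\big)^2 .
\]
By Lemma~\ref{lem:relax} and \eqref{eq:W}, its maximum satisfies $\Phi^*\ge T(W^*-CN^{-4}W)\ge0$. Put $p_v(t)=2N^{22}\bar w_vg_v(t)^+$, with $p_v(0)=p_v(T)=0$, and $\bar p_v(t)=\E[p_v(t+1)\mid\mathcal Y_t]$. The derivative of $\Phi$ at $x$ is the linear functional
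\begin{equation}\label{eq:grad}
(z',q')\mapsto\sum_t\E\Big[\sum_{uv\in E'}\big(w_{uv}-p_u(t)-p_v(t)\big)z'_{uv}(t)
+\sum_v\big((1-\mu_v)\bar p_v(t)-p_v(t)\big)q'_v(t)\Big].
\end{equation}

Let $K=N^{70}$ and $x^0=0$. For each $k=1,\dots,K$, draw in advance $K$ independent copies of the vector $Y(1)$. At any history, estimate $\bar p_v(t)$ for the plan $x^{k-1}$ by averaging $p_v(t+1)$ over these $K$ one-step extensions. Define a plan $x'$ by maximizing the bracket in \eqref{eq:grad} at each history, with the estimates in place of $\bar p$. Thus $z'(t)$ is a maximum weight matching and $q'_v(t)\in\{0,b_v\}$, with ties broken by a fixed rule. Set $x^k=(1-\frac1k)x^{k-1}+\frac1kx'$.

Evaluating $x^k$ at one history takes $K+2$ evaluations of $x^{k-1}$ and one matching computation. This gives the stated running time for $x^K$.

The samples of iteration $k$ are independent of $x^{k-1}$, and $0\le p_v\le4N^{23}\bar w_v$. Each estimate therefore has mean absolute error at most $4N^{23}\bar w_v/\sqrt K$. So $x'$ misses the maximum of \eqref{eq:grad} by at most $4N^{24}T\bar w/\sqrt K=4N^{-2}\bar w$ in expectation. The violations of two plans differ by at most $3N$, so the second-order term in a step of length $1/k$ is at most $9N^{24}T\bar w/k^2$. By concavity, the gaps $\varepsilon_k=\Phi^*-\E\Phi(x^k)$ satisfy
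\[
k\varepsilon_k\le(k-1)\varepsilon_{k-1}+4N^{-2}\bar w+9N^{33}\bar w/k .
\]
Summing over $k$ gives $\varepsilon_K\le\bar w\le6TN^{-4}W$, which proves the first claim.

Since $\val\le TW$ and $\E\Phi(x^K)\ge-\bar w$, the expected penalty is at most $2TW$. The second claim follows from $\PP(\sum_tg_v(t)^+>1)\le T\sum_t\E(g_v(t)^+)^2$.
\end{proof}

Let $\hat S_v(t)$ indicate that $M(t)$ covers $v$.

\begin{lemma}[Rounding with Small Discrepancy]\label{lem:round}
A fixed sequence of at most $T$ points $\hat z(t)\in\mathcal P$ can be rounded online, in time polynomial in $N$ and $|V|$, to matchings $M(t)\subseteq E'$ with $\E\mathbf 1_{M(t)}=\hat z(t)$. For each $v$, with probability at least $1-N^{-10}$, every interval $I$ satisfies
\[
\Big|\sum_{t\in I}\big(\hat S_v(t)-\hat z_v(t)\big)\Big|\le52\ell .
\]
\end{lemma}

\begin{proof}
Choose $k$ with $T\le2^k<2T$. In slot $t$, sample $2^k$ independent matchings with mean $\hat z(t)$. By Hoeffding's inequality, their average degree at $v$, summed over $I$, is within $\ell$ of $\sum_I\hat z_v(t)$ except with probability $2e^{-2\ell^2}$.

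Merge these matchings in pairs, in rounds $j=k,\dots,1$, where round $j$ turns $2^j$ matchings into $2^{j-1}$. For each round, each node $v$ keeps $\lceil50\ell\rceil$ signs $\omega_{v,i}\in\{\pm1\}$. They are initially independent and uniform, and they are carried from slot to slot.

To merge $M$ and $M'$, keep their common edges. On each component of $M\triangle M'$, choose a sign $\xi$, and keep the edges of $M$ if $\xi=1$ and those of $M'$ otherwise. On a cycle, use a fair coin. On a path with ends $u$ and $v$, let $\chi_u=1$ if the edge at $u$ belongs to $M$ and $\chi_u=-1$ otherwise, and define $\chi_v$ likewise. Find the first $i$ with $\chi_u\omega_{u,i}=\chi_v\omega_{v,i}$. Let $\xi$ be this common value, and flip both $\omega_{u,i}$ and $\omega_{v,i}$. If there is no such $i$, declare a failure and use a fair coin.

The inputs of a round, over all slots, are independent of its own signs. Condition on these inputs. Each update is an involution, so the signs remain uniform. Hence each $\xi$ is unbiased, which proves $\E\mathbf 1_{M(t)}=\hat z(t)$. Also, each path fails with probability at most $2^{-50\ell}\le N^{-34}$. At most $2T^2$ paths end at $v$ during the frame.

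Suppose that none of them fails. In round $j$, the average degree of $v$ changes only on paths ending at $v$. Such a path changes it by $2^{-j}\xi\chi_v$, and changes $\sum_i\omega_{v,i}$ by $-2\xi\chi_v$. The total change over $I$ is therefore at most $2^{-j}\lceil50\ell\rceil$ in absolute value. Summing over $j$ and taking a union bound completes the proof.
\end{proof}

In the algorithm, $\hat z$ does not depend on the rounding coins, so the lemma applies conditionally on all other randomness.

\subsection{Achievable Throughput}

We first show that the virtual arrivals absorb the decoherence noise. We then show that buffers are almost never empty, and finish with a drift argument.

When a node is fixed, we drop its subscript and write
\[
a=1-\frac\mu2,\qquad \|n\|_t^2=\mu\sum_{j\ge0}a^{2j}n(t-1-j)^2\le2N^2 .
\]
We use the following consequence of summation by parts several times:
\begin{equation}\label{eq:abel}
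\sum_{r=s}^ta^{t-r}u(r)\ \text{ is a convex combination of the sums }\ \sum_{r=j}^tu(r),\quad s\le j\le t .
\end{equation}

\begin{lemma}[Virtual Arrivals]\label{lem:virtual}
Fix the plan. The variables $\tilde Y_v(t)$ are independent and Bernoulli with means $\lambda_v$. For each node and each $t<T$, with probability at least $1-N^{-10}$, all $1\le s\le t$ satisfy
\[
\sum_{r=s}^ta^{t-r}\big(\tilde Y(r)-Y(r)+D(r)-\mu n(r-1)\big)
\le C\ell^2\Big(1+\sqrt{\mu/\lambda}\,\|n\|_t\Big).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: The law of the virtual arrivals.}
Condition on the virtual arrivals before slot $r$, which determine every $n_v(r-1)$. Assume inductively that the $\rho_v(r-1)$ are then independent with law $F$. At each node, $\tilde Y(r)$ is drawn from the conditional law of $Y(r)$ given $y$. Hence $(y-\tilde Y(r),\tilde Y(r))$ has the same product law as $(\rho(r-1),Y(r))$. The variable
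\[
x_r=y-\tilde Y(r)-D(r)
\]
is therefore independent of $\tilde Y(r)$ and has distribution function $F_n$, where $n=n(r-1)$. So $\rho(r)=\Psi_n(x_r)$ has law $F$ and is independent of $\tilde Y(r)$. Different nodes use independent inputs. This completes the induction and proves the first claim.

Now fix a node, and condition on the variables $X,Y,\rho(0)$ and the coins of all other nodes. Then $n(r-1)$ is a function of this node's $\tilde Y(1),\dots,\tilde Y(r-1)$, and the same induction applies. Put
\[
\delta=\delta_r=\mu n(r-1),\qquad f(x)=\Psi_n(x)-x-\delta,\qquad f_r=f(x_r).
\]
By construction,
\begin{equation}\label{eq:tele}
\tilde Y(r)-Y(r)+D(r)-\delta_r=f_r+\rho(r-1)-\rho(r).
\end{equation}
It remains to control sums of the $f_r$. In Steps 2 and 3 we condition on the virtual arrivals before slot $r$. We let $U$ be the common fractional part of $\rho(r-1)$, $y$ and $x_r$.

\textit{Step 2: The size and conditional mean of $f_r$.}
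We claim that
\begin{equation}\label{eq:f}
|f_r|\le2\delta,\qquad \big|\E[f_r\mid U]\big|\le N^{-10}.
\end{equation}
We have $\Psi_n=\sigma\ln F_n-\sigma\ln(1-F_n)$ and $F_n\ge F$. Also $F(x+D)\le e^{D/\sigma}F(x)$ and $1-F(x+D)\ge e^{-D/\sigma}(1-F(x))$. Therefore
\[
0\le\Psi_n(x)-x\le\sigma\ln\E e^{D/\sigma}-\sigma\ln\E e^{-D/\sigma}\le3\delta,
\]
which gives the first bound.

For the second, let $\xi$ be complex, with real part $x$ and imaginary part at most $\sigma$ in absolute value. Then $F(\xi)$ and $1-F(\xi)$ have arguments in $[-1,1]$, and their moduli are within a constant factor of their values at $x$. Since $\cos1>0$, the same holds for the averages $F_n$ and $1-F_n$. Hence $f$ is analytic on this strip, with $|f|\le C\sigma$. From $\phi=F(1-F)/\sigma$ we also get $|F_n'(\xi)|\le CF_n'(x)$. Shifting the contour gives, for every integer $j$,
\[
\Big|\int f(x)F_n'(x)e^{-2\pi ijx}\,dx\Big|\le C\sigma e^{-2\pi\sigma|j|}.
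\]
For $j=0$ the integral is $\E f_r=0$, because $\E\rho(r)=0$ and $\E x_r=-\delta$. Poisson summation now yields
\[
\Big|\sum_{k\in\mathbb Z}f(u+k)F_n'(u+k)\Big|\le C\ell N^{-4\pi}.
\]
The density of $U$ is $\sum_k\phi(u+k)\ge1-\max\phi\ge1/2$. Dividing by it proves \eqref{eq:f}.

\textit{Step 3: A spectral gap.}
Let $\psi$ be a bounded function of $\rho(r-1)$. Put $\psi_0=\E[\psi\mid U]$ and $\psi_1=\E[\psi\mid y]$. With $\|\cdot\|$ the $L^2$ norm, we claim that
\begin{equation}\label{eq:gap}
\|\psi_1\|^2\le\|\psi\|^2-\frac{\lambda}{C\sigma^2}\|\psi-\psi_0\|^2 .
\end{equation}
Given $U=u$, the probability $\pi_k$ that $\rho(r-1)=u+k$ is within a constant factor of $e^{-|k|/\sigma}/\sigma$. Let $d_k=\psi(u+k+1)-\psi(u+k)$. Each value of $y$ is compatible with two adjacent values of $\rho(r-1)$, so
\[
\E[\operatorname{Var}(\psi\mid y)\mid U=u]
=\sum_k\frac{\lambda(1-\lambda)\pi_k\pi_{k+1}}{\lambda\pi_k+(1-\lambda)\pi_{k+1}}\,d_k^2
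\ge\frac\lambda C\sum_k\pi_kd_k^2 .
\]
For $k>0$,
\[
e^{-k/2\sigma}\big(\psi(u+k)-\psi(u)\big)=\sum_{0\le j<k}e^{-(k-j)/2\sigma}\,e^{-j/2\sigma}d_j .
\]
This is a convolution with a kernel of total mass at most $2\sigma$. Young's inequality, with the same argument for $k<0$, gives $\operatorname{Var}(\psi\mid U=u)\le C\sigma^2\sum_k\pi_kd_k^2$. Averaging over $u$ proves \eqref{eq:gap}.

\textit{Step 4: An exponential moment.}
For deterministic $\gamma_r\in[0,1]$ and a large constant $C_1$, let
\[
h_r=C_1\gamma_r^2\sigma^2\delta_r^2/\lambda+N^{-10},\qquad
Z_r=\exp\sum_{j\le r}(\gamma_jf_j-h_j),
\]
and let $\Xi_r=\E[Z_r\mid\tilde Y(1),\dots,\tilde Y(r),\rho(r)]$. We show that $\E\Xi_r^2\le\E\Xi_{r-1}^2$.

Condition on the virtual arrivals before slot $r$, so that $\Xi_{r-1}$ is a function $\psi$ of $\rho(r-1)$. The triple $(\tilde Y(r),\rho(r),f_r)$ is a function of $y$ and of fresh randomness. By Jensen's inequality, $\E\Xi_r^2\le e^{-2h_r}\E[\psi_1^2e^{2\gamma_rf_r}]$.

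Since $U$ is a function of $y$, we have $\|\psi_1-\psi_0\|\le\|\psi-\psi_0\|$. Write $\psi_1^2=\psi_0^2+(\psi_1+\psi_0)(\psi_1-\psi_0)$. Then \eqref{eq:f} gives
\[
\E[\psi_1^2f_r]\le N^{-10}\|\psi\|^2+4\delta\|\psi\|\,\|\psi-\psi_0\| .
\]
By \eqref{eq:n}, $\delta\le1$, so $e^{2\gamma_rf_r}\le1+2\gamma_rf_r+C\gamma_r^2\delta^2$. Together with \eqref{eq:gap}, this yields
\begin{align*}
\E[\psi_1^2e^{2\gamma_rf_r}]
&\le(1+2N^{-10}+C\gamma_r^2\delta^2)\|\psi\|^2
+8\gamma_r\delta\|\psi\|\,\|\psi-\psi_0\|-\frac{\lambda\|\psi-\psi_0\|^2}{C\sigma^2}\\
&\le(1+2h_r)\|\psi\|^2,
\end{align*}
where the last step maximizes over $\|\psi-\psi_0\|$. Hence $\E\Xi_r^2\le\E\Xi_{r-1}^2$, and so $\E Z_t=\E\Xi_t\le1$.

\textit{Step 5: Completing the bound.}
For integers $s\le t$ and $1\le j\le2N$, take $\gamma_r=a^{t-r}/j$ on $[s,t]$ and $\gamma_r=0$ elsewhere. Apply Markov's inequality and a union bound. With probability at least $1-N^{-10}$, we have $Z_t\le N^{21}$ for all these choices, and $|\rho(r)|\le21\sigma\ell$ for all $r<T$. On this event,
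\[
\sum_{r=s}^ta^{t-r}f_r\le22j\ell+\frac{C_1\sigma^2}{j}\cdot\frac\mu\lambda\|n\|_t^2 .
\]
Choose $j=1+\lfloor\sqrt{\mu/\lambda}\,\|n\|_t\rfloor$. By \eqref{eq:abel}, the terms $\rho(r-1)-\rho(r)$ in \eqref{eq:tele} add at most $42\sigma\ell$.
\end{proof}

From now on, $z$, $q$ and $g$ are evaluated on the virtual arrivals. By Lemma~\ref{lem:virtual}, the bounds of Lemma~\ref{lem:solve} still hold.

\begin{lemma}[Availability]\label{lem:avail}
For every state at the start of the frame, every node $v$ and every $2T_0\le t<T$,
\[
\PP(L_v(t)=0)\le\PP\Big(\sum_rg_v(r)^+>1\Big)+4N^{-10}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: A reference process.}
Let $\underline Q(T_0)=0$, and for $r>T_0$ let
\[
\underline Q(r)=\min\Big\{n(r),\ \Big(\underline Q(r-1)-\sum_{i\le\underline Q(r-1)}X_i(r)+Y(r)-\hat S(r)\Big)^+\Big\}.
\]
The map $k\mapsto k-\sum_{i\le k}X_i(r)$ is nondecreasing, actual service is at most $\hat S(r)$, and $n(r)\le B-1$. Hence $\underline Q\le Q\le L$ by induction. It suffices to show that the deficit $d(r)=n(r)-\underline Q(r)\ge0$ satisfies $d(t)<n(t)$.

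Let $D'(r)$ be the sum of $X_i(r)$ over $\underline Q(r-1)<i\le n(r-1)$. For $r>T_0$, define
\begin{align*}
u_1(r)&=\tfrac\mu2d(r-1)-D'(r),&
u_2(r)&=\hat S(r)-\hat z_v(r),\\
u_3(r)&=\tilde Y(r)-Y(r)+D(r)-\mu n(r-1),&
u_4(r)&=n(r)-(1-\mu)n(r-1)+\hat z_v(r)-\tilde Y(r).
\end{align*}
Then $d(r)\le\big(a\,d(r-1)+\sum_iu_i(r)\big)^+$. To account for $d(T_0)\le N$, put $u_4(T_0)=N$ and $u_i(T_0)=0$ for $i\le3$. Iterating gives
\begin{equation}\label{eq:def}
d(t)\le\sum_{i=1}^4\langle u_i\rangle,\qquad
\langle u\rangle:=\max_{T_0\le s\le t+1}\ \sum_{r=s}^ta^{t-r}u(r).
\end{equation}

\textit{Step 2: The good event.}
Given the past, $D'(r)$ is $\mathrm{Binom}(d(r-1),\mu)$. Since $1-e^{-\gamma}\ge\gamma/2$ on $[0,1]$, the conditional mean of $e^{\gamma u_1(r)}$ is at most $1$ for such $\gamma$. By Markov's inequality and a union bound over $s$, we have $\langle u_1\rangle\le19\ell$ except with probability $N^{-10}$.

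Write $\tilde Y(I)=\sum_{r\in I}\tilde Y(r)$. By Bernstein's inequality, except with probability $N^{-10}$, all intervals $I\subseteq[1,T-1]$ satisfy
\begin{equation}\label{eq:bern}
\big|\tilde Y(I)-\lambda|I|\big|\le C\big(\sqrt{\lambda|I|\ell}+\ell\big).
\end{equation}
Assume these two events, the events of Lemmas~\ref{lem:round} and~\ref{lem:virtual}, and $\sum_rg(r)^+\le1$. By \eqref{eq:abel},
\[
\langle u_1\rangle+\langle u_2\rangle\le71\ell\le CH/c_0 .
\]

\textit{Step 3: The smoothing error.}
Let $I=[s,t]$ with $s>T_0$. Substitute the definitions of $n$, $\hat z$ and $g$ into $u_4$. The ceilings contribute at most $1+\mu|I|$, and the violations at most $1$. Therefore
\[
\sum_{r\in I}u_4(r)\le2+|I|\big(\mu(H+1)+\theta(1-\beta)\lambda\big)
+\sum_{k\ge1}\alpha_k\tilde Y(I-k)-2\theta\tilde Y(I).
\]
We have $\mu(H+1)\le2H\kappa^2\lambda=\theta\kappa\lambda$. By \eqref{eq:bern} and the arithmetic--geometric mean inequality,
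\begin{align*}
\sum_{r\in I}u_4(r)
&\le2-\theta(\beta-\kappa)\lambda|I|+C\theta\big(\sqrt{\lambda|I|\ell}+\ell\big)\\
&\le2+C\theta\ell/\beta-\theta\kappa\lambda|I| .
\end{align*}
Here $\theta\ell/\beta=2H/c_0$. For $s=T_0+1$ we have $\theta\kappa\lambda|I|\ge N^{-3}T_0\ge N$, which pays for $u_4(T_0)$. By \eqref{eq:abel}, $\langle u_4\rangle\le CH/c_0$.

\textit{Step 4: The remaining decoherence error.}
Put
\[
\Sigma=\frac1\kappa+\sum_{k=1}^{T_0}\frac{q(t-k)}k,\qquad\text{so that}\qquad
n(t)\ge\frac{\theta\Sigma}{6\ell}=\frac{c_0}{6}\tau\ell^2\Sigma .
\]
We claim that
\begin{equation}\label{eq:rms}
1+\sqrt{\mu/\lambda}\,\|n\|_t\le C\tau\Sigma .
\end{equation}
Note that $\tau\Sigma\ge\kappa\Sigma\ge1$. If $\mu\le N^{-3}$, the left side of \eqref{eq:rms} is at most $3$ and we are done. So assume $\mu>N^{-3}$. We have $\|n\|_t^2\le\bar n\,n^*$, where
\[
\bar n=\mu\sum_{j\ge0}a^jn(t-1-j),\qquad n^*=\max_{j\ge0}a^jn(t-1-j).
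\]

We first bound $\bar n$. Set $\alpha_k=0$ for $k>T_0$, and $q=0$ at negative times. Then
\[
\bar n\le2(H+1)+\sum_{i\ge1}\varphi_i\,q(t-i),\qquad
\varphi_i=\mu\sum_{0\le k<i}\alpha_ka^{i-1-k}.
\]
The terms with $k\ge i/2$ contribute at most $4/i$ to $\varphi_i$. The others contribute at most $\mu a^{(i-1)/2}\le C/i$. Thus $\varphi_i\le C/i$, and $\sum_{i>T_0}\varphi_i=2\varphi_{T_0+1}/\mu\le CN^{-2}$. Since $q\le N$ and $H\le1/\kappa$, we get $\bar n\le C\Sigma$.

Next we bound $n^*$. Let $j$ attain the maximum. If $j>T_0/2$, then $n^*\le1$. Otherwise put
\[
i_0=\Big\lceil\min\big\{1/\mu,\ \sqrt{\Sigma/(\lambda\mu)}\big\}\Big\rceil\le N^3 .
\]
For $0\le i<i_0$, we have $a^i\ge1/2$ and $t-1-j-i\ge T_0$. Since $q(r)-q(r-1)\le\tilde Y(r)+g(r)^+$, inequality \eqref{eq:bern} gives
\[
n(t-1-j)\le n(t-1-j-i)+C(\lambda i_0+\ell).
\]
Multiply by $a^j$ and average over $i$. Using $\ell\le1/\kappa\le\Sigma$, we obtain
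\[
n^*\le\frac{2\bar n}{\mu i_0}+C(\lambda i_0+\ell)\le C\big(\Sigma+\sqrt{\Sigma\lambda/\mu}\big).
\]
The last bound holds in both cases. Together with $\kappa\Sigma\ge1$, it gives
\[
\frac\mu\lambda\|n\|_t^2\le C\big(\kappa^2\Sigma^2+\kappa\Sigma^{3/2}\big)\le C\kappa^{3/2}\Sigma^2 .
\]
Using $n^*\le B$ instead gives $\frac\mu\lambda\|n\|_t^2\le C\zeta\Sigma\le C\kappa\zeta\Sigma^2$. These two bounds prove \eqref{eq:rms}. Lemma~\ref{lem:virtual} now yields $\langle u_3\rangle\le C\tau\ell^2\Sigma\le Cn(t)/c_0$.

Since $H\le n(t)$, inequality \eqref{eq:def} gives $d(t)\le Cn(t)/c_0<n(t)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\bar\lambda<1$ there is a constant $c$ with the following property. Consider any switch with $\lambda_v\le\bar\lambda$ for all $v$ and $c\tau\ln^3N\le1$, and put
\[
\Gamma=1-c\,\kappa\tau\ln^4N .
\]
In particular, $\Gamma\ge1-c\kappa^{7/4}\ln^4N$, and $\Gamma\ge1-2c\kappa^2\ln^4N$ if $\mu_vB_v\le\kappa\lambda_v$ for all $v$.

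Suppose that $(1+\epsilon)\nu/\Gamma\in\mathcal C$ for some $\epsilon>0$. Let $\mathcal V(\mathbf R)=\frac12\sum_eR_e^2$ and $K_T=T^2\sum_e(\sigma_e^2+2)$, where $T=N^9$. Under the proposed algorithm, for every $k\ge0$,
\[
\E\big[\mathcal V(\mathbf R((k+1)T))-\mathcal V(\mathbf R(kT))\mid\mathbf L(kT),\mathbf R(kT)\big]
\le K_T-\frac{\epsilon\,T}{2(1+\epsilon)N^2|E|}\sum_eR_e(kT).
\]
The algorithm uses $\exp(N^{O(1)})\,\mathrm{poly}(|V|)$ arithmetic operations per slot.
\end{theorem}

\begin{proof}
Condition on the state at the start of the frame, and let $w=\mathbf R(kT)$.

\textit{Step 1: The scheduled weight.}
For each lag $j\le T_0$, the slots $t-j$ with $2T_0\le t<T$ omit only $2T_0=2TN^{-4}$ slots of the frame. Lemmas~\ref{lem:relax}--\ref{lem:virtual} therefore give
\[
\sum_{t=2T_0}^{T-1}\E\,w(M(t))=\sum_{t=2T_0}^{T-1}\E[w\cdot\hat z(t)]
\ge T(1-\theta\beta)W^*-CTN^{-4}W .
\]

\textit{Step 2: The weight lost to empty buffers.}
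Let $S'_e(t)$ indicate that $e\in M(t)$ and both ends of $e$ are nonempty. Since $M(t)$ is a matching in $E'$, an empty buffer at $v$ costs at most $\bar w_v$. By Lemmas~\ref{lem:solve} and~\ref{lem:avail} and by \eqref{eq:wbar}, the expected cost in a slot $t\ge2T_0$ is at most $CN^{-4}W$. By \eqref{eq:W}, $N^{-4}W\le\kappa^2W^*$. Hence
\begin{equation}\label{eq:service}
\sum_{t<T}\E[w\cdot S'(t)]\ge T\big(1-c_0^2\kappa\tau\ell^4-C\kappa^2\big)W^*\ge T\,\Gamma W^* .
\end{equation}

\textit{Step 3: The drift.}
This step follows \cite{Srikant}. If $w_e\ge T$, queue $e$ is nonempty throughout the frame and $S_e=S'_e$. So for every edge, $w_e\sum_tS_e(t)\ge w_e\sum_tS'_e(t)-T^2$. Since $\nu_e\le1$,
\[
\tfrac12\E\Big(\sum_t\big(A_e(t)-S_e(t)\big)\Big)^2\le T^2(\sigma_e^2+1).
\]
Expanding the squares in $\mathcal V$ and using \eqref{eq:service}, the drift is at most $K_T+T\,w\cdot\nu-T\,\Gamma W^*$. The assumption on $\nu$ gives $w\cdot\nu\le\Gamma W^*/(1+\epsilon)$. Finally, $\Gamma\ge1-\kappa\ell\ge1/2$ by \eqref{eq:hyp}, and $W^*\ge\sum_ew_e/(N^2|E|)$ by \eqref{eq:W}. This proves the drift bound. The operation count follows from Lemmas~\ref{lem:solve} and~\ref{lem:round}.
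\end{proof}

The drift is at most $-1$ outside a finite set. This is the conclusion of \cite[Theorem 1]{Srikant}, with $\Gamma$ in place of $\Gc$. Summing the drift over frames, starting from empty request queues, gives for every $m$
\[
\frac1m\sum_{k<m}\sum_e\E R_e(kT)\le2\Big(1+\frac1\epsilon\Big)N^{11}|E|\sum_e(\sigma_e^2+2).
\]
Within a frame the expected backlog grows by at most $T|E|$.

Exact real arithmetic is not essential. The updates of $\rho_v$ and the probabilities defining $\tilde Y_v$ have Lipschitz constants at most $e^{CN}$, and $\rho_v$ is redrawn in every frame. So $N^{O(1)}+O(\log|V|)$ digits reproduce the law of a frame within total variation distance $N^{-4}$. This costs at most $TN^{-4}W$, which \eqref{eq:service} absorbs. For bounded $N$, the algorithm therefore achieves the fraction $\Gamma$ efficiently.

\section{Throughput Performance as a Function of Switch Parameters}

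We make two comparisons. The first shows that the loss in Theorem~\ref{thm:main} is of smaller order than $1-\Gc$ whenever $\tau\ln^4N\to0$. The second shows that the exponent $2$ cannot be improved efficiently.

\begin{proposition}\label{prop:static}
If $\kappa\le1$ and $\lambda_v\le\bar\lambda$ for all $v$, then $1-\Gc\ge\kappa/C$. Moreover, let $v$ be a node attaining $\kappa$. A single edge joining two copies of $v$ has static LP value $\lambda_v$ and capacity at most $(1-\kappa/C)\lambda_v$.
\end{proposition}

\begin{proof}
Consider a stationary policy on this edge with service rate $\lambda-g$. Each end loses entanglements at rate $g$, so $\mu\E Q\le g$. We show that $g\ge\kappa\lambda/C$. We may assume $g\le\kappa\lambda$, and then $\E Q\le\min\{B,g/\mu\}\le1/\kappa$.

Let $Z$ be the difference between the numbers of arrivals at the two ends in $m$ slots. Both ends are served together, so $\E|Z|\le4/\kappa+2mg$. If $m\lambda\ge1$, then $\E Z^2\ge m\lambda/C$ and $\E Z^4\le C(m\lambda)^2$. H\"older's inequality gives $\E|Z|\ge\sqrt{m\lambda}/C_2$ for a constant $C_2\ge1$. Taking $m=\lceil25C_2^2/(\kappa^2\lambda)\rceil$ yields $g\ge1/(2m\kappa)\ge\kappa\lambda/C$.

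By \cite[Lemma 1]{Srikant}, scheduling this edge with probability $\lambda$ serves it at rate at least $(2C_v-1)\lambda$. Hence $1-C_v\ge\kappa/C$. In the original switch $v$ has a neighbor, so $\Gc\le C_v$.
\end{proof}

For example, take identical nodes with a fixed $\lambda$. Then $N=O(\kappa^{-2})$, so \eqref{eq:hyp} holds for all small $\kappa$. On every graph the losses compare as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Memory size & $1-\Gc$ & $1-\Gamma$\\
\midrule
$B\le\sqrt{\lambda/\mu}$ & $\Omega(B^{-1})$ & $O(B^{-2}\ln^4B)$\\[2pt]
$B>\sqrt{\lambda/\mu}$ & $\Omega\big((\mu/\lambda)^{1/2}\big)$ & $O\big((\mu/\lambda)^{7/8}\ln^4(\lambda/\mu)\big)$\\
\bottomrule
\end{tabular}
\end{center}

Yan and Varma \cite{YV} observed that deciding where to keep perishable stock encodes a vertex cover problem. We use their construction with two changes. Surplus entanglements go to private, well-stocked partners, which lets us take $\kappa$ arbitrarily small. We also start from $3$-coloring, which lets us specify the request rates without knowing a cover.

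\begin{theorem}\label{thm:hard}
There is an absolute constant $p>0$ such that the following holds for every sufficiently large integer $B$. Consider the switches with $B_v=B$, $\mu_v=\mu=p^2/B^2$ and $\lambda_v\in\{p^2,p,\frac12\}$ for all $v$. They have $\kappa=1/B$, $N=B$ and $\mu_vB_v\le\kappa\lambda_v$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves the fraction $1-p^3\kappa^2/4$ efficiently on this class, even if it knows $\nu$.
\end{theorem}

\begin{proof}
\textit{Step 1: The construction.}
For some $\eta>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves more than a $6\eta$ fraction of the edges monochromatic \cite{Petrank,FHKS}. Take the Cartesian product with a triangle. The result $G_0$ is $7$-regular; let $n$ be its number of vertices. In the first case $G_0$ is $3$-colorable. In the second, all its independent sets have size below $(\frac13-\eta)n$, because they correspond to proper partial $3$-colorings of the original graph. Fix a rational $p<\min\{\eta/55,1/50\}$.

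Create a \emph{store} with $\lambda=p$ for each vertex of $G_0$. Create a \emph{client} with $\lambda=p^2$ for each edge of $G_0$, and join it to its two stores. Join every store and every client to a private \emph{partner} with $\lambda=\frac12$.

Let $\nu^\circ$ equal $\frac12p^2(1-10p)$ on store--client edges. On partner edges, choose $\nu^\circ$ so that the total is $p^2-p^3\mu$ at each client and $p-(\frac23+p)\mu$ at each store. All entries of $\nu^\circ$ are positive.

\textit{Step 2: If $G_0$ is $3$-colorable, then $\nu^\circ\in\overline{\mathcal C}$.}
Let $\mathcal K$ be the complement of a color class; it is a vertex cover. Suppose for now that partners are never empty. Starting from empty stores and clients, use the following policy.
\begin{itemize}
\item A nonempty client chooses uniformly one of its stores in $\mathcal K$. The edge between them is served if that store is nonempty and its other clients are empty. Otherwise the client is served with its partner.
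\item A store $i$ that is not used by a client is served with its partner if it holds more than $\mathbf 1\{i\in\mathcal K\}$ entanglements.
\end{itemize}
After service, clients are empty and store $i$ holds at most $\mathbf 1\{i\in\mathcal K\}$ entanglements. So a client has total service rate $p^2$, and store $i$ has total rate at least $p-\mu\mathbf 1\{i\in\mathcal K\}$. The stationary probability $\pi$ that a store in $\mathcal K$ is empty satisfies $\pi\le(1-p)\pi+7p^2+\mu$, so $\pi\le8p$. A client's choice thus succeeds with probability at least $1-8p-6p^2\ge1-10p$.

Average over the three color classes. Each store then has total rate at least $p-\frac23\mu$, and each store--client edge has rate at least $\frac12p^2(1-10p)$. We make the latter an equality by sometimes replacing a store--client service by the two partner services. This does not affect the stock at stores and clients.

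Now allow partners to be empty. When a partner service fails, the policy disregards the unused entanglement, so its nominal stocks evolve as before. Suppose that the partner $v'$ of $v$ is empty in slot $t$ and was last full in slot $t-j$. Since $v$ nominally holds at most two entanglements,
\[
\sum_{t-j<r\le t}\Big(Y_v(r)+\sum_{i\le B}X_{v',i}(r)-Y_{v'}(r)\Big)\ge B-2 .
\]
The summands are independent, and the exponential of each has mean at most $e^{2p(e-1)}(1+e^{-1})/2\le3/4$. Summing Chernoff bounds over $j$, the long-run probability that $v'$ is empty is at most $3e^{2-B}$. For large $B$ this is at most $p^3\mu$. Hence all service rates are at least $\nu^\circ$.

\textit{Step 3: In the other case, no policy comes close to $\nu^\circ$.}
Start from an empty system. Suppose that, averaged over some horizon $m$, the expected service rates are at least $(1-p\mu)\nu^\circ$. Decoherence removes entanglements at rate $\mu\E Q_v$. By conservation, the time average of $\E Q_v$ is at most $2p^3$ at a client and at most $\frac23+2p$ at a store.

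Let $\mathcal K(t)$ be the set of stores with $Q_i(t)>0$. Let $\pi_f$ be the time-averaged probability that $\mathcal K(t)$ covers the edge $f$ of $G_0$. If client $f$ has no leftover stock, it can be served with a store in slot $t$ only when $Y_f(t)=1$. In addition, $\mathcal K(t-1)$ must cover $f$, or one of its two stores must have an arrival. Therefore
\[
p^2(1-11p)\le2p^3+p^2(\pi_f+2p),
\]
so $\pi_f\ge1-15p$. Remove from the complement of $\mathcal K(t)$ one end of each uncovered edge. This leaves an independent set of average size at least
\[
\big(\tfrac13-2p\big)n-15p\cdot\tfrac72n>\big(\tfrac13-\eta\big)n,
\]
a contradiction.

\textit{Step 4: Distinguishing the cases.}
Use Bernoulli requests with $\nu=(1-p\mu/2)\nu^\circ$, and let $\epsilon=p\mu/8$. The fraction in the statement is $1-p\mu/4$, and $(1+\epsilon)\nu/(1-p\mu/4)<\nu^\circ$ in every coordinate. In the first case, Step 2 shows that an efficient algorithm has polynomially bounded mean backlog. In the second case, Step 3 gives
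\[
\sum_e\E R_e(m)\ge\tfrac12\,mp\mu\min_e\nu^\circ_e\qquad\text{for every }m .
\]
This slope does not depend on $n$, so the mean backlogs in the two cases are separated at a polynomial horizon $m$. The backlog never exceeds $m|E|$ up to that horizon. Polynomially many simulations therefore distinguish the cases with bounded error.
\end{proof}

On this class, Theorems~\ref{thm:main} and~\ref{thm:hard} place the smallest efficiently achievable loss between $\Omega(\kappa^2)$ and $O(\kappa^2\ln^4(1/\kappa))$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\section{Conclusion}

For large, long-lived memories and generation probabilities bounded away from one, the loss of order $\kappa$ in the coherence factor is not forced by the size of the switch. Under \eqref{eq:hyp}, an LP that reacts to entanglement arrivals reduces it to $\kappa^{7/4}$, and to $\kappa^2$ when $\mu_vB_v\le\kappa\lambda_v$, up to factors of $\log N$. The latter exponent is optimal for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether the exponent $2$ can be reached for all memory sizes, or whether the running time can also be made polynomial in $N$.

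\end{document}
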